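# No Free Lunch in Tuning Nonconvex Sparsity Regularized Feature Selection via Iteratively Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The GSR-FS method of Peng and Fan selects features by applying iteratively reweighted least squares (IRLS) to an $\ell_{2,r}$ loss with an $\ell_{2,p}$ penalty of weight $\lambda$. Its authors search a parameter grid and ask how else $r$ and $p$ might be chosen. We prove that, in the nonconvex range $\min(r,p)<1$, the output can depend on the parameters arbitrarily. Assign one of two fixed feature subsets to each member of any finite set $\Theta$ of nonconvex triples $(r,p,\lambda)$. Then there is a dataset with 18 samples, 4 unnormalized features and 2 real-valued responses on which, for every triple, the algorithm converges to a strict local minimizer with the assigned support. The algorithm is run in exact arithmetic from its standard initialization. Consequently, tuning across tasks to accuracy $\varepsilon$ requires on the order of $\varepsilon^{-2}\log|\Theta|$ tasks in the worst case, which matches grid search. No infinite set of nonconvex triples admits a distribution-free tuning guarantee. For exact global minimizers, in contrast, the corresponding VC dimension is finite at every fixed data size.

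## 1. Introduction

Row-sparse regression is a standard tool for feature selection. Nie et al. (2010) used the $\ell_{2,1}$-norm in both the loss and the penalty, and Wang and Chen (2013) allowed a common exponent below one. Peng and Fan (2017) separated the two exponents and gave an IRLS solver, GSR-FS. They compared parameters on a grid, and left the choice of $r$ and $p$ by means other than cross-validation to future work.

Existing theory suggests that there should be structure to exploit. Regularization paths can have exponentially many pieces (Gärtner et al., 2012), but the Lasso path with $n$ features has at most $(3^n+1)/2$ (Mairal & Yu, 2012). In the model of tuning across tasks (Gupta & Roughgarden, 2017), the elastic net has pseudo-dimension of order $n$ (Balcan et al., 2022; 2023). Recent work gives upper and lower bounds for general piecewise polynomial objectives (Le et al., 2026; Nguyen & Nguyen, 2026) and studies the computational cost of tuning (Sharma, 2026). All these path and dimension bounds are finite once the problem size is fixed.

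We show that no such bound holds for GSR-FS. On data of one fixed size, every pattern of two outcomes occurs on every finite set of nonconvex parameters. For example, the experimental grid of Peng and Fan contains 60 nonconvex triples, and all $2^{60}$ patterns occur with 18 samples and 4 features. Thus the trivial upper bound on the VC dimension is attained by every nonconvex candidate set (Table 1).

**Table 1:** Complexity of parameter tuning with $n$ features.

| Work | Parameters | Model evaluated | Worst case |
|---|---|---|---|
| Mairal & Yu (2012) | Lasso weight | exact minimizer | $(3^n+1)/2$ path pieces |
| Balcan et al. (2022; 2023) | elastic net weights | exact minimizer | pseudo-dimension of order $n$ |
| Le et al. (2026); Nguyen & Nguyen (2026) | piecewise polynomial families | exact minimizer | finite pseudo-dimension |
| This paper | any nonconvex set $\Theta$ | IRLS output | VC dimension $\lfloor\log_2\lvert\Theta\rvert\rfloor$ at $n=4$ |

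Earlier counterexamples for IRLS concern failure to reach a minimizer (Straszak & Vishnoi, 2016; Aravkin et al., 2019). In our examples every run reaches a strict local minimizer, and no weight is ever infinite.

Each run leaves a saddle point geometrically and then either lands near a cusp of the objective or steps over it. The outcome depends on the fractional part of the escape time. We arrange that different parameters have rationally independent escape frequencies. Two ingredients are classical: Poincaré's parametrization of an unstable curve by rescaled iterates, and the use of independent frequencies, as in the shattering arguments for sinusoids (see Anthony & Bartlett, 1999).

## 2. The feature selection algorithm

Let $X\in\mathbb R^{m\times n}$, $Y\in\mathbb R^{m\times c}$ and $W\in\mathbb R^{n\times c}$ have rows $x_i$, $y_i$ and $w_j$. For $\theta=(r,p,\lambda)$ with $0<r\le2$, $0<p\le1$ and $\lambda>0$, the objective is

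$$\mathcal J(W)=\sum_{i=1}^m\|x_iW-y_i\|_2^r+\lambda\sum_{j=1}^n\|w_j\|_2^p. \tag{1}$$

We write $\mathcal N$ for the set of triples with $\min(r,p)<1$. For all other triples $\mathcal J$ is convex.

**Algorithm 1** (Peng & Fan, 2017). Let $W_1$ minimize $\|XW-Y\|_F^2+\lambda\|W\|_F^2$. Given $W_k$ with rows $w_{j,k}$, let $W_{k+1}$ minimize

$$\sum_i r\|x_iW_k-y_i\|_2^{r-2}\|x_iW-y_i\|_2^2+\lambda\sum_j p\|w_{j,k}\|_2^{p-2}\|w_j\|_2^2. \tag{2}$$

Features are ranked by the norms of their rows. By convention, a term with infinite weight is held at zero.

By concavity of $x^{r/2}$ and $x^{p/2}$, half of Eqn. (2) plus a constant majorizes $\mathcal J$ and touches it at $W_k$. Hence $\mathcal J(W_k)$ is nonincreasing.

We say that a run **discards feature $j$** if both of the following hold:

- No row of $W_k$ or of $XW_k-Y$ is ever zero.
- $W_k$ converges to a strict local minimizer of $\mathcal J$ whose only zero row is the $j$-th.

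## 3. A family of datasets

### 3.1 The data

Take $n=4$ and $c=2$, and identify rows in $\mathbb R^2$ with complex numbers. The construction has positive constants $\alpha,\gamma,\tau,M$ and a small real number $\delta$. Put $\tau_1=\tau_2=1$ and $\tau_3=\tau_4=\tau$. Introduce coordinates $z=(t,e_1,e_2,e_3)\in\mathbb C^4$ through $w_j=\tau_ju_j$ and

$$u_1=1-t+e_1,\quad u_2=1+t+e_1,\quad u_3=\tfrac12-t+e_2,\quad u_4=\tfrac12+t+e_3. \tag{3}$$

This is an invertible affine change of variables with real coefficients. We may therefore specify the samples by their residuals $x_iW-y_i$:

- twelve residuals $M(e_l-v)$, for $l=1,2,3$ and $v\in\{\pm1,\pm\mathrm i\}$;
- four residuals $\alpha w_j$;
- two residuals $\gamma(t-\delta\pm\mathrm i)$.

There are 18 samples, and $\delta$ enters only $Y$. With $\phi(x)=\lambda x^p+\alpha^rx^r$ and $g(e)=\sum_v|e-v|^r$, we have

$$\mathcal J=M^r\sum_l g(e_l)+\sum_j\phi(\tau_j|u_j|)+\gamma^r\sum_\pm|t-\delta\pm\mathrm i|^r. \tag{4}$$

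Complex conjugation permutes the samples, so all iterates are real.

### 3.2 The iteration

Define

$$\beta(e)=r\sum_v|e-v|^{r-2},\qquad \psi(e)=\frac{\sum_v|e-v|^{r-2}v}{\sum_v|e-v|^{r-2}},$$

$$a_j=p\lambda\tau_j^p|u_j|^{p-2}+r\alpha^r\tau_j^r|u_j|^{r-2}.$$

Since $|e-v|^{r-2}=1+(2-r)\operatorname{Re}(e\bar v)+O(|e|^2)$ and $\nabla g(e)=\beta(e)(e-\psi(e))$,

$$\psi(e)=(1-r/2)e+O(|e|^2),\qquad \nabla^2g(0)=2r^2I. \tag{5}$$

Put $\eta=M^{-r}$. By Eqn. (2), the next point $z^+$ minimizes $\eta^{-1}\sum_l\beta(e_l)|e_l^+-\psi(e_l)|^2+Q(z^+)$, where

$$Q(z^+)=\sum_ja_j|u_j^+|^2+r\gamma^r\sum_\pm|t-\delta\pm\mathrm i|^{r-2}|t^+-\delta\pm\mathrm i|^2 .$$

Its normal equations are

$$2\beta(e_l)\big(e_l^+-\psi(e_l)\big)+\eta\nabla_{e_l}Q(z^+)=0,\qquad \nabla_tQ(z^+)=0. \tag{6}$$

This linear system remains nonsingular at $\eta=0$. Hence the map $F:z\mapsto z^+$ is real analytic in $z$ and all parameters near $\eta=0$, wherever no residual vanishes.

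In the same way, the first iterate $z_1$ is analytic in the parameters and in $\eta'=M^{-2}$ near $\eta'=0$. At $\eta'=0$ it is given by

$$e=0,\qquad t=\frac{\gamma^2}{\gamma^2+(\alpha^2+\lambda)(1+\tau^2)}\,\delta. \tag{7}$$

### 3.3 The reduced map

At $\eta=0$ the real line $e=0$ is invariant, and $F$ acts on it by

$$t^+=\frac{a_1-a_2+\frac12(a_3-a_4)+b\delta}{a_1+a_2+a_3+a_4+b},\qquad b=2r\gamma^r\big(1+(t-\delta)^2\big)^{r/2-1}. \tag{8}$$

Let $f$ be this map at $\delta=0$. Set

$$E_0(t)=\phi(|1-t|)+\phi(|1+t|)+2\gamma^r(1+t^2)^{r/2},$$

$$E(t)=E_0(t)+\phi(\tau|\tfrac12-t|)+\phi(\tau|\tfrac12+t|).$$

Direct differentiation gives

$$f(t)-t=-\frac{E'(t)}{\sum_ja_j+b},\qquad f'(0)=\frac{(2-p)P+(2-r)R}{P+R+r\gamma^r}, \tag{9}$$

where $P=p\lambda(1+2^{2-p}\tau^p)$ and $R=r\alpha^r(1+2^{2-r}\tau^r)$.

Fix $\theta\in\mathcal N$. First choose $\alpha$ so that $\sup_{0<x\le2}\phi''(x)<0$. If $r\le1$, every $\alpha>0$ works. If $r>1$, then $p<1$, and every small $\alpha$ works because

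$$\phi''(x)=-x^{p-2}\big[\lambda p(1-p)-\alpha^rr(r-1)x^{r-p}\big].$$

Next choose $\gamma_0>0$ so small that $E_0''<0$ on $(-1,1)$ when $\gamma=\gamma_0$.

**Lemma 1.** *For $\gamma=\gamma_0$ and all sufficiently small $\tau>0$, the following hold.*

*(a) $f'(0)>1$. Every point of $(0,\frac12)$ is reached from arbitrarily small positive starting points by finite $f$-orbits contained in $(0,\frac12)$.*

*(b) Some point of $(0,\frac12)$ has an orbit that stays in $(0,1)\setminus\{\frac12\}$ and tends to $1$.*

*(c) For $j=1,3$, the function $E(t)-\phi(\tau_j|u_j|)$ on the line $e=0$ has nonzero derivative at the zero of $u_j$.*

*Proof.* (a) For $\tau\le1$, the function $E$ is even and $E''<0$ on $(-\frac12,\frac12)$. By Eqn. (9), $f'(0)>1$ and $f(t)>t$ on $(0,\frac12)$. Since $f(0)=0$, each such $t$ has a preimage in $(0,t)$. Successive preimages decrease to a fixed point, which must be $0$.

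(b) Let $f_0$ be $f$ with $a_3$ and $a_4$ deleted. For $0<t<1$, we have $f_0(t)>t$ because $E_0'(t)<0$. We also have $f_0(t)<1$, because it is a weighted mean of $1,-1,0$. So every $f_0$-orbit in $(0,1)$ increases to $1$. As $f_0$ is analytic and nonconstant, only countably many starting points ever reach $\frac12$. Choose a different starting point in $(0,\frac12)$.

As $\tau\to0$, $f\to f_0$ uniformly on compact subsets of $(0,1)\setminus\{\frac12\}$. For small $\tau$, the $f$-orbit of the chosen point therefore reaches $(\frac34,1)$ within that set. On $[\frac34,1)$ we have $E_0'\le E_0'(\frac34)<0$, while $E'-E_0'\to0$ uniformly. Thus $t<f(t)<1$ there, and the orbit tends to $1$.

(c) At $t=1$ every remaining term has positive derivative. At $t=\frac12$ the derivative is $E_0'(\frac12)+\tau\phi'(\tau)$, which is negative for small $\tau$. □

Each successive requirement on $\alpha,\gamma_0,\tau$ holds for all sufficiently small values. One rational choice therefore serves any given finite subset of $\mathcal N$.

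## 4. Convergence analysis

Fix $\theta_0\in\mathcal N$ and constants $\alpha,\gamma_0,\tau$ as above. Collect the remaining parameters in

$$\chi=(\theta,\gamma,\eta,\eta'),\qquad \chi_0=(\theta_0,\gamma_0,0,0).$$

Actual runs have $\eta=M^{-r}$ and $\eta'=M^{-2}$. We first show that both cusps attract, uniformly for large $M$.

**Lemma 2.** *There are neighborhoods $V_1$ of $(t,e)=(1,0)$ and $V_3$ of $(\frac12,0)$ in $\mathbb C^4$ with the following properties. On $V_j$, row $j$ has strictly the smallest norm. For $(\delta,\chi)$ near $(0,\chi_0)$, an actual run that enters $V_j$ without having met a zero row or residual stays in $V_j$ and discards feature $j$.*

*Proof.* Use $(u_j,e)$ as coordinates, so that the center of $V_j$ is the origin. Put $\omega=1/a_j$ and $q=\min(r,p)<1$. Locally uniformly in $\theta$,

$$\omega=O(|u_j|^{2-q}),\qquad |\nabla\omega|\le2\omega/|u_j|=O(|u_j|^{1-q}).$$

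So $\omega$ extends to a $C^1$ function with $\omega(0)=0$ and $\nabla\omega(0)=0$.

Let $\tilde Q=Q-a_j|u_j^+|^2$. Its weights are smooth near the origin, and the normal equations become

$$2u_j^++\omega\nabla_{u_j}\tilde Q=0,\qquad 2\beta(e_l)\big(e_l^+-\psi(e_l)\big)+\eta\nabla_{e_l}\tilde Q=0. \tag{10}$$

For $\omega=\eta=0$ their unique solution is $u_j^+=0$, $e_l^+=\psi(e_l)$. Hence $F$ extends to a $C^1$ map near the origin, and both $F$ and its derivative are continuous in the parameters. At $(0,\chi_0)$ it fixes the origin, where its derivative has norm $1-r/2<1$ by Eqn. (5).

For all nearby parameters, $F$ is therefore a contraction of one small closed ball $V_j$ into itself. Its fixed point has $u_j=0$, because that subspace is invariant. The other rows are nonzero at the center, so row $j$ is the smallest if $V_j$ is small.

At the center, with parameters $(0,\chi_0)$, we have $\nabla_{u_j}\tilde Q\ne0$ by Lemma 1(c) and tangency of the majorizer. By continuity we may assume this throughout. Eqn. (10) then shows that $u_j\ne0$ implies $u_j^+\ne0$. All residuals other than $\alpha w_j$ are nonzero on $V_j$.

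At the fixed point, the second equation in (10) says that $e\mapsto\mathcal J(0,e)$ is stationary. By Eqns. (4) and (5), its Hessian is positive definite when $V_j$ is small and $M$ is large. Finally, for small $u_j\ne0$,

$$\mathcal J(u_j,e)-\mathcal J(0,e)\ge\phi(\tau_j|u_j|)-C|u_j|>0,$$

since $q<1$. The fixed point is thus a strict local minimizer in $\mathbb C^4$. □

We next describe the start of a run, working in $\mathbb R^4$. At $\delta=0$ the iteration commutes with the reflection $(t,e_1,e_2,e_3)\mapsto(-t,e_1,e_3,e_2)$. The plane $\{t=0,\ e_2=e_3\}$ is therefore invariant, and it contains $z_1$. At $\chi_0$ the point $z_1=0$ is fixed, and the derivative of $F$ on this plane is $(1-r/2)I$.

For $\chi$ near $\chi_0$, it follows that $F$ contracts a small disc in the plane that contains $z_1$. The orbit $\bar z_k$ for $\delta=0$ then satisfies

$$|\bar z_k-z^*(\chi)|\le C\rho^k \tag{11}$$

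with uniform constants $C$ and $\rho<1$. The fixed point $z^*(\chi)$ is analytic by the implicit function theorem.

Let $A$ be the Jacobian of $F$ on $\mathbb R^4$ at $z^*(\chi)$. At $\chi_0$ it is triangular, with eigenvalues $f'(0)>1$ and $1-r/2$ (three times). Near $\chi_0$ it therefore has a simple dominant eigenvalue $\mu(\chi)>1$, analytic in $\chi$. We define the *frequency*

$$\nu(\chi)=1/\log\mu(\chi).$$

Write $z_k(\delta,\chi)$ for the $k$-th iterate.

**Lemma 3.** *There is $s_0>0$ such that $\Phi_k(s,\chi)=z_k(s\mu(\chi)^{-k},\chi)$ converges uniformly, for $|s|\le s_0$ and $\chi$ near $\chi_0$, to a continuous function $\Phi$. No row or residual vanishes during these $k$ steps. Moreover,*

$$\Phi(s,\chi_0)=(\kappa s+O(s^2),0,0,0)\quad\text{with }\kappa>0.$$

*Proof.* Work on a small compact neighborhood of $\chi_0$; all constants below are uniform on it. The powers $(A/\mu)^k$ converge uniformly. We use the norms $\sup_{k\ge0}\mu^{-k}\|A^kz\|_2$. They are uniformly equivalent to the Euclidean norm and give $\|A\|\le\mu$.

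*First order.* Let $A_k$ be the Jacobian at $\bar z_k$, and let $\zeta_k=\partial_\delta z_k(0,\chi)$. Eqn. (11) gives $\|A_k-A\|\le C\rho^k$, so

$$\|A_{k-1}\cdots A_i\|\le C\mu^{k-i}.$$

Since $\zeta_{k+1}=A_k\zeta_k+O(1)$, the vectors $\xi_k=\mu^{-k}\zeta_k$ are bounded. They satisfy

$$\xi_{k+1}=(A/\mu)\xi_k+O(\rho^k+\mu^{-k}).$$

The errors are summable and the powers of $A/\mu$ converge, so $\xi_k$ converges uniformly.

*Remainder.* Put $H_k=z_k-\bar z_k-\delta\zeta_k$. Taylor's theorem gives $H_1=O(\delta^2)$ and

$$H_{k+1}=A_kH_k+O(|z_k-\bar z_k|^2+\delta^2).$$

If $|H_i|\le|\delta|\mu^i\le s_0$ for all $i<k$, then

$$|H_k|\le C\sum_{i=0}^{k-1}\mu^{k-i}\delta^2\mu^{2i}\le C'(\delta\mu^k)^2 .$$

For sufficiently small $s_0\le1/C'$, induction proves this bound whenever $|\delta|\mu^k\le s_0$. The iterates then stay near the origin, where no row or residual vanishes, and

$$\Phi_k(s,\chi)=\bar z_k+s\xi_k+O(s^2). \tag{12}$$

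*Convergence.* For $0<\sigma\le s_0$, let

$$\Delta(\sigma)=\limsup_{k,k'\to\infty}\ \sup_{\chi,\ |s|\le\sigma}|\Phi_k(s,\chi)-\Phi_{k'}(s,\chi)|.$$

Eqn. (12) gives $\Delta(\sigma)\le C\sigma^2$. Also, $\Phi_{k+1}(s,\chi)$ is the image of $\Phi_k(s/\mu,\chi)$ under $F$ with $\delta=s\mu^{-k-1}\to0$. The latter point is within $Cs_0+o(1)$ of $z^*$. If $\mu_-$ and $\mu_+$ are the extreme values of $\mu$ on the neighborhood, we obtain

$$\Delta(\sigma)\le(\mu_++Cs_0)\,\Delta(\sigma/\mu_-).$$

Shrink $s_0$ and the neighborhood until $\mu_++Cs_0<\mu_-^2$. Iterating the last inequality and using the quadratic bound gives $\Delta=0$.

At $\chi_0$, all iterates have $e=0$, and $\bar z_k=0$. By Eqns. (7) and (8), the $t$-components satisfy $\zeta_1>0$ and $\zeta_{k+1}\ge\mu\zeta_k$. The last assertion now follows from Eqn. (12). □

**Lemma 4.** *There are nonempty open arcs $U_1,U_3\subset\mathbb R/\mathbb Z$, a neighborhood of $\chi_0$, and constants $L_0,C$ with the following property. Take an actual run with $\chi$ in this neighborhood and $\delta=\exp(-L)$, where $L\ge L_0$. If*

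$$L\,\nu(\chi)\bmod1\in U_j,$$

*then the run discards feature $j$, and $z_k\in V_j$ for all $k\ge CL$.*

*Proof.* By Lemma 3, the points $\Phi(s,\chi_0)$ with $0<s<s_0$ cover an interval $(0,t_0)$ of the line $e=0$. By Lemma 1(a,b), for each $j\in\{1,3\}$ there is $s_j\in(0,s_0)$ such that the $f$-orbit of $\Phi(s_j,\chi_0)$ enters the interior of $V_j$. It does so after some number $n_j$ of steps, without meeting a zero residual.

These $n_j$ steps are continuous in the starting point and the parameters. By Lemma 3, there is therefore an open interval $I_j\ni s_j$ such that

$$\delta\mu^k\in I_j\quad\Longrightarrow\quad z_{k+n_j}\in V_j$$

for all large $k$ and all $\chi$ near $\chi_0$, with no zero row or residual on the way. Lemma 2 then applies.

Let $U_j$ be the image modulo $1$ of a short open interval around $-\nu(\chi_0)\log s_j$. If $L\nu-k$ lies in that interval for an integer $k$, and $\chi$ is close to $\chi_0$, then

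$$\delta\mu^k=\exp\big(-(L\nu-k)/\nu\big)\in I_j.$$

Since $k=L\nu+O(1)$, both assertions follow. □

It remains to separate the frequencies. At $\eta=\eta'=0$, Eqn. (9) gives

$$\nu(\theta,\gamma,0,0)=\frac1{\log N_\theta-\log(D_\theta+r\gamma^r)}, \tag{13}$$

where $D_\theta=P+R$ and $N_\theta=(2-p)P+(2-r)R$.

**Lemma 5.** *For finitely many distinct triples $\theta$, the functions of $\gamma$ in Eqn. (13) are linearly independent over $\mathbb R$ on every open interval where they are all defined.*

*Proof.* The triple $(r,D_\theta,N_\theta)$ determines, in turn, $R$, $P$, $p$ and $\lambda$. So these triples are distinct.

Suppose that a nontrivial combination vanishes, and omit the terms with zero coefficient. Let $r_*$ be the largest remaining value of $r$, and let $D_*$ be one of the values of $D_\theta$ occurring with it. Put $x=\log\gamma$ and

$$G_\theta(x)=\log\big(D_\theta+r\exp(rx)\big).$$

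Each $G_\theta$ is holomorphic and nonconstant on the strip $|\operatorname{Im}x|<\pi/r_*$. The relation therefore extends meromorphically to the strip.

Consider the boundary point $x_0=(\log(D_*/r_*)+\mathrm i\pi)/r_*$. If $(r,D_\theta)\ne(r_*,D_*)$, then $D_\theta+r\exp(rx_0)\ne0$, so the corresponding term extends meromorphically across $x_0$.

The other terms share one function $G$ and have distinct $N_\theta$. Their sum is thus a nonzero rational function of $G$ that vanishes at infinity. As $x\to x_0$ in the strip, $|G(x)|\sim\log(1/|x-x_0|)$. Hence the sum tends to zero at the exact rate of a negative power of this logarithm.

By the relation, the same sum is meromorphic at $x_0$. A meromorphic function that tends to zero there is $O(|x-x_0|)$, which is a contradiction. □

**Theorem 1.** *Let $\Theta\subset\mathcal N$ be finite. There is a rational matrix $X\in\mathbb R^{18\times4}$ with the following property. For every map $j:\Theta\to\{1,3\}$ there is a rational matrix $Y\in\mathbb R^{18\times2}$ such that, for each $\theta\in\Theta$, Algorithm 1 on $(X,Y)$ discards feature $j(\theta)$.*

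*The eventual set of three top-ranked features is unchanged under all sufficiently small perturbations of $(X,Y)$. It is also unchanged if each norm in the weights of Eqn. (2) is replaced by $(\|\cdot\|_2^2+\varsigma)^{1/2}$, for sufficiently small $\varsigma>0$.*

*Proof.* Choose rational $\alpha,\gamma_0,\tau$ that serve all of $\Theta$, and apply Lemma 4 at each $\theta\in\Theta$. This gives arcs $U_1^\theta,U_3^\theta$ and an open interval $\Gamma\ni\gamma_0$, valid for all large $M$.

By Lemma 5, there are $|\Theta|$ points of $\Gamma$ at which the functions in Eqn. (13) have a nonsingular evaluation matrix. For a large integer $M$, the same is true of the analytic functions

$$\nu_\theta(\gamma)=\nu(\theta,\gamma,M^{-r},M^{-2}).$$

Every nontrivial integer combination of them therefore has only countably many zeros. Choose $\gamma\in\Gamma$ outside all these zero sets, so that the numbers $\nu_\theta(\gamma)$ are linearly independent over $\mathbb Q$.

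By Kronecker's theorem, every tail of the curve $L\mapsto(L\nu_\theta)_{\theta\in\Theta}$ is dense in $(\mathbb R/\mathbb Z)^\Theta$. For each map $j$, we can thus choose a large $L$ with

$$L\nu_\theta\bmod1\in U^\theta_{j(\theta)}\qquad\text{for all }\theta\in\Theta.$$

Lemma 4 gives the required runs. There are finitely many maps $j$, and these conditions are open. We may therefore make $\gamma$ and all the chosen values $\delta=\exp(-L)$ rational.

For stability we use the capture property of majorization methods (Jacobson & Fessler, 2007). Fix one run, with limit $W^\infty$. Take a small closed ball $B$ around $W^\infty$ on which the discarded row is strictly the smallest, and with $\min_{\partial B}\mathcal J>\mathcal J(W^\infty)$. For some $k$,

$$W_k\in\operatorname{int}B,\qquad \mathcal J(W_k)<\min_{\partial B}\mathcal J.$$

All weights up to this step are finite. So these conditions persist under small changes of the data and of $\varsigma$, with $\mathcal J$ smoothed accordingly. The majorizer is convex, so $\mathcal J\le\mathcal J(W_k)$ on the whole segment from $W_k$ to $W_{k+1}$. This segment cannot meet $\partial B$. By induction, the run stays in $B$. □

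Algorithm 1 decouples on block-diagonal designs. With $d$ blocks, one can therefore prescribe for each $\theta\in\Theta$ exactly which of $d$ designated features belong to the limiting support, using $18d$ samples and $4d$ features.

## 5. Lower bounds for parameter tuning

### 5.1 Arbitrary candidate sets

Let $h_\theta^T(X,Y)=1$ if $\|w_1\|_2<\|w_3\|_2$ in $W_T$, and let it be $0$ otherwise. Put $h_\theta=\liminf_{T\to\infty}h_\theta^T$.

Let $h_\theta^{\rm tol}$ be the same bit at the first step at which $\mathcal J$ decreases by less than a fixed tolerance ${\rm tol}>0$. Peng and Fan use this stopping rule with ${\rm tol}=10^{-4}$. Throughout this section $c=2$.

**Theorem 2.** *For every nonempty $\Theta\subseteq\mathcal N$, the class $\{h_\theta:\theta\in\Theta\}$ on datasets with 18 samples and 4 features has VC dimension exactly $\lfloor\log_2|\Theta|\rfloor$. The dimension is infinite if $\Theta$ is infinite. For every ${\rm tol}>0$, the same holds for $\{h_\theta^{\rm tol}:\theta\in\Theta\}$ with 19 samples and 6 features.*

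*Proof.* The upper bound follows by counting. For the lower bound, index $2^d$ members of $\Theta$ by $\{0,1\}^d$. For each of the $d$ coordinates, Theorem 1 gives a dataset on which $h_\theta$ equals that coordinate of the index of $\theta$. These $d$ datasets are shattered.

Choose $T$ such that, in all these finitely many runs, the bit is constant from step $T$ on. To prevent earlier stopping, append an independent block with two features and the single residual $K(w_5+2w_6-\Lambda)$.

Suppose its sample has weight $s$ and its penalty terms have weights $1/d_5$ and $1/d_6$. The next iterate is then

$$(w_5,w_6)=\frac{\Lambda}{S}(d_5,2d_6),\qquad S=d_5+4d_6+\frac1{sK^2},$$

with residual $-\Lambda/(sKS)$. Let $K\to\infty$ with $\Lambda>0$ fixed. By induction on $k$, the quantity $1/s$ stays bounded, the residual tends to zero, and the $k$-th iterate tends to

$$\frac{\Lambda(1,\rho_k)}{1+2\rho_k},\qquad \rho_1=2,\quad\rho_{k+1}=2\rho_k^{2-p}.$$

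The objective of the block therefore tends to $\lambda\Lambda^p(1+\rho_k^p)/(1+2\rho_k)^p$. This strictly decreases in $k$, because $\rho_k$ increases and the derivative in $\rho$ has the sign of $\rho^{p-1}-2<0$.

Take $\Lambda$ large and then $K$ large. For each chosen triple, the objective of the block now decreases by more than ${\rm tol}$ at every step up to $T$. The objective of the original block never increases, so no run stops before step $T$. □

The lower bound also holds for the pseudo-dimension of the limiting validation error. Indeed, the validation sample $x=(1,0,0,0)$, $y=0$ has zero error exactly when feature 1 is discarded.

Define a *task* to be a dataset with 18 samples and 4 features, together with a bit giving the preferred order of features 1 and 3. The risk of $\theta$ is the probability that $h_\theta$ differs from this bit.

**Corollary 1.** *Let $\Theta\subseteq\mathcal N$ with $|\Theta|\ge2$, and let $0<\varepsilon<1/64$.*

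*(a) Suppose a tuner receives independent tasks from an arbitrary distribution. It must return, with probability $0.99$, a triple whose risk is within $\varepsilon$ of the infimum over $\Theta$. Then it needs at least $\lfloor\log_2|\Theta|\rfloor/(320\varepsilon^2)$ tasks. For finite $\Theta$, grid search succeeds with $\lceil2\varepsilon^{-2}\ln(200|\Theta|)\rceil$ tasks. For infinite $\Theta$, no finite number suffices.*

*(b) Let $\Theta$ be finite, and suppose exactly one of its triples discards feature 1. A randomized search that makes $k$ runs and observes only the selected subsets identifies this triple with worst-case probability at most $(k+1)/|\Theta|$.*

*Proof.* (a) Agnostic learning of a class of VC dimension $d$, with accuracy $\varepsilon$ and failure probability both below $1/64$, requires at least $d/(320\varepsilon^2)$ examples (Anthony & Bartlett, 1999, Theorem 5.2). Apply this with Theorem 2. The upper bound follows from Hoeffding's inequality and a union bound.

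(b) Choose the exceptional triple uniformly at random, and use Theorem 1 to make all other triples discard feature 3. For fixed internal randomness, the search follows one fixed sequence until it meets the exceptional triple. Its $k$ runs and final guess cover at most $k+1$ triples. □

### 5.2 A finite iteration budget

**Theorem 3.** *Let $\Theta\subset\mathcal N$ be a line segment of positive length. On datasets with 18 samples and 4 features, the VC dimension of $\{h_\theta^T:\theta\in\Theta\}$ is at least $c_\Theta\log T$ for all large $T$, where $c_\Theta>0$.*

*Proof.* Apply Lemma 4 at some $\theta_0\in\Theta$, and choose a different nearby $\theta_1\in\Theta$. By Lemma 5, their frequencies differ for some $\gamma$ near $\gamma_0$ and all large $M$. Fix such $\gamma$ and $M$. As $\theta$ moves from $\theta_0$ to $\theta_1$, the frequency takes every value in an interval $I$ of positive length.

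Let $a\in(0,1]$ be a lower bound for the lengths of $U_1$ and $U_3$. Choose $L_1\ge\max(L_0,2/|I|)$ and put $L_{i+1}=2L_i/a$. Consider any interval of frequencies of length at least $2/L_i$. For either prescribed arc, it contains a subinterval of length $a/L_i=2/L_{i+1}$ on which $L_i\nu\bmod1$ lies in that arc.

Nesting these intervals realizes every pattern on the $d$ datasets with $\delta=\exp(-L_i)$, $1\le i\le d$. By Lemma 4, the patterns are attained once $T\ge CL_1(2/a)^{d-1}$. □

Theorem 3 covers tuning $r$ alone, $p$ alone, $\lambda$ alone, or a common exponent $r=p$, within the nonconvex range.

### 5.3 Exact minimizers and the convex range

Let $h_\theta^*(X,Y)=1$ if every global minimizer of Eqn. (1) satisfies $\|w_1\|_2<\|w_3\|_2$, and let it be $0$ otherwise. The following standard application of o-minimality shows that the unbounded complexity comes from the solver.

**Proposition 1.** *At every fixed data size, the class of all $h_\theta^*$ has finite VC dimension. Consequently, at any fixed data size, the conclusion of Theorem 1 fails for every sufficiently large finite set of convex triples.*

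*Proof.* The relation $h_\theta^*(X,Y)=1$ is first-order definable in the real field with exponentiation. That structure is o-minimal (Wilkie, 1996), and definable families in an o-minimal structure have finite VC dimension (Laskowski, 1992).

For a convex triple, a strict local minimizer is the unique global minimizer. If Theorem 1 held for a set $\Theta$ of convex triples, the first paragraph of the proof of Theorem 2 would give $\{h_\theta^*\}$ VC dimension at least $\lfloor\log_2|\Theta|\rfloor$. This bounds $|\Theta|$. □

## 6. Discussions and Conclusion

Convergence of GSR-FS, even to strict local minimizers, places no constraint on how its choice between two feature subsets varies over a finite nonconvex grid. In the worst case, grid search is optimal up to constants in the number of tasks. It is also essentially optimal in the number of runs, among searches that observe only the selected subsets. A better guarantee in either model must restrict the data, change the solver, or use more information.

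Our examples use real-valued responses, unnormalized features and exact arithmetic, and they do not describe typical data. Theorem 1 gives no bound on the precision of the data or on the duration of the runs. For each fixed budget $T$, the VC dimension is finite by the argument of Proposition 1. Whether the logarithmic growth in Theorem 3 is optimal remains open.
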